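\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\QT}{\mathcal{QT}}
\newcommand{\QTJ}{\mathcal{QT}_{\!\mathcal J}}
\newcommand{\CQT}{\mathcal{CQT}}
\newcommand{\nw}[1]{\|#1\|_{\mathcal W}}
\newcommand{\nf}[1]{\|#1\|_{\mathcal F}}
\newcommand{\nj}[1]{\|#1\|_{\mathcal J}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{Maximal Algebras of Semi-Infinite Quasi-Toeplitz Matrices with an Application to QBD Processes}
\author{Claude}
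\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\QT$ be the space of semi-infinite matrices $T(a)+E$, where $T(a)=(a_{j-i})$ is Toeplitz with scalar entries, $\sum_{k\in\Z}|a_k|<\infty$, and $\sum_{i,j}|e_{i,j}|<\infty$. This space is not closed under multiplication, but Bini, Massei and Meini proved that its subspace $\CQT$, defined by $\sum_k|ka_k|<\infty$, is a Banach algebra. We replace their sufficient condition with a necessary and sufficient one: a subset of $\QT$ generates an algebra contained in $\QT$ if and only if every product of two of its elements lies in $\QT$. The maximal algebras in $\QT$ correspond bijectively to the dual pairs for the relation that a product of two Hankel matrices has absolutely summable entries. They are closed under inversion on $\ell^p$, and their intersection is $\CQT$. We give an explicit family of maximal algebras which are Banach algebras with a sub-multiplicative norm. One of them, defined by $\sum_{r\ge1}(\sum_{|k|\ge r}|a_k|)^2<\infty$, is the largest solid algebra in $\QT$ closed under transposition. As an application, we determine when the minimal non-negative solution of $X=A_{-1}+A_0X+A_1X^2$ lies in $\QT$, assuming that the $A_i\in\QT$ are non-negative and satisfy a contraction condition, and that $A_{\pm1}$ have nonzero symbols.
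\end{abstract}

\section{Introduction}
A semi-infinite Toeplitz matrix $T(a)=(a_{j-i})_{i,j\in\Z^+}$, with symbol $a(z)=\sum_{k\in\Z}a_kz^k$, describes a shift-invariant evolution on a half-line. Boundary conditions add to it a correction $E$, concentrated near the upper left corner. Matrices $T(a)+E$ occur as the blocks of Quasi-Birth-and-Death (QBD) processes with infinitely many phases, whose analysis leads to the equation
\begin{equation}\label{eq:qbd}
X=A_{-1}+A_0X+A_1X^2,
\end{equation}
see \cite{blm,lr}. Algorithms for this equation multiply and invert the blocks. One therefore needs to know which classes of such matrices are preserved by these operations.

Let $\W$ be the Wiener class, with norm $\nw a=\sum_k|a_k|$, and let $\F$ be the space of matrices with $\nf E=\sum_{i,j}|e_{i,j}|<\infty$. Bini, Massei and Meini \cite{bmm} introduced the space $\QT$ of the matrices $T(a)+E$ with $a\in\W$ and $E\in\F$, and showed that it is not an algebra. Their main theorem states that the subspace $\CQT$ defined by $a'\in\W$ is a Banach algebra, with the sub-multiplicative norm
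\[
\|T(a)+E\|_{\CQT}=\nw a+\nw{a'}+\nf E .
\]
The hypothesis $a'\in\W$ is also used in \cite{bmm-fun,bm-exp} to prove that matrix functions have a correction in $\F$. It is regarded as artificial in \cite[Section 2]{restarts}. The algebras of \cite{toolbox,restarts} dispense with it, at the price of replacing $\F$ with much larger spaces of compact operators. Thus they do not tell us when the correction of a product, or of an inverse, is summable.

In this paper we keep the corrections in $\F$ and determine how far the theorem of \cite{bmm} extends. We prove that a set $\mathcal S\subset\QT$ lies in an algebra contained in $\QT$ if and only if $AB\in\QT$ for all $A,B\in\mathcal S$, and we describe all the maximal algebras by a duality (Theorem \ref{thm:main}). Every Banach algebra continuously embedded in $\QT$ lies in a maximal algebra having a complete sub-multiplicative norm (Theorem \ref{thm:banach}). Maximal algebras are closed under inversion on $\ell^p$. For a single matrix $A\in\QT$, all the holomorphic functions of $A$ belong to $\QT$ if and only if $A^2$ does. We prove these results for a general class of correction spaces, which includes $\F$, the trace class, and the compact corrections of \cite{toolbox}.

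For corrections in $\F$ we also give explicit maximal algebras $\M_s$, $1\le s\le\infty$, and we show that $\CQT$ is the intersection of all the maximal algebras (Theorem \ref{thm:Ms}). For instance, the theorem of \cite{bmm} remains true if the condition $\sum_k|ka_k|<\infty$ is weakened to
\begin{equation}\label{eq:M2}
\sum_{r\ge1}\Big(\sum_{|k|\ge r}|a_k|\Big)^2<\infty
\end{equation}
and the norm is decreased accordingly. No further matrix of $\QT$ can be adjoined to the resulting algebra $\M_2$. For coefficients $|k|^{-\alpha}$, the admissible range grows from $\alpha>2$ to $\alpha>3/2$, whose endpoint is the counterexample of \cite{bmm}.

Some of the ideas have precedents in operator theory. Compactness of $T(a)T(b)-T(ab)$ on $\ell^2$ was characterized, for bounded symbols, through the algebras that they generate \cite{acs,volberg}. Passing from generators that commute modulo the trace class to the algebra they generate is familiar from \cite{hh}. Krein algebras and their asymmetric variants \cite{bks} balance the decay of the two halves of the symbol so that this difference is of trace class, a weaker property than membership in $\F$. Convolution algebras defined by the decay of tails go back at least to \cite{feichtinger}, the use of Leibniz inequalities to prove closure under inversion is standard \cite{bc,gk}, and our duality is modeled on K\"othe duality of sequence spaces. The two specific ingredients of this paper are a Leibniz inequality for products of Hankel matrices (Lemma \ref{lem:leibniz}) and a lower bound obtained from lacunary symbols (Lemma \ref{lem:lacunary}).

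Section \ref{sec:prel} fixes the notation and recalls classical facts. Section \ref{sec:alg} characterizes the algebras of quasi-Toeplitz matrices and treats inversion and matrix functions. Section \ref{sec:explicit} constructs explicit maximal algebras. Section \ref{sec:qbd} applies the results to equation \eqref{eq:qbd}, and Section \ref{sec:conc} contains some final remarks.

\section{Notation and preliminaries}\label{sec:prel}
All symbols are scalar functions on the unit circle $\mathbb T$. We write $\W^+$ for the space of series $u(z)=\sum_{k\ge1}u_kz^k$ in $\W$. For $a\in\W$ and $u\in\W^+$ we set
\[
a^\pm(z)=\sum_{k\ge1}a_{\pm k}z^k,\qquad \wt a(z)=a(z^{-1}),\qquad H(u)=(u_{i+j-1})_{i,j\in\Z^+}.
\]
Both the norm of $\ell^p$ and the induced operator norm are denoted by $\|\cdot\|_p$. The next two theorems are classical, see \cite[Chapter 1]{bg} and \cite[Chapter 2]{bs}.

\begin{theorem}\label{thm:classical}
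Let $a,b\in\W$, $u\in\W^+$ and $1\le p\le\infty$. Then $\|T(a)\|_p\le\nw a$, $\|H(u)\|_p\le\nw u$, and
\begin{align}
T(a)T(b)&=T(ab)-H(a^-)H(b^+),\label{eq:TT}\\
H((ab)^+)&=H(a^+)T(b)+T(\wt a)H(b^+).\label{eq:HH}
\end{align}
\end{theorem}

With our conventions, \eqref{eq:HH} is the splitting of $\sum_ma_mb_{i+j-1-m}$ into the ranges $m\ge i$ and $m<i$.

\begin{theorem}[Wiener, Krein]\label{thm:wk}
Let $a\in\W$ and $1\le p\le\infty$. If $a$ has no zeros on $\mathbb T$, then $1/a\in\W$. If $T(a)$ is a Fredholm operator on $\ell^p$, then $a$ has no zeros on $\mathbb T$.
\end{theorem}

The \emph{tail sequence} $\tau(u)$ of $u\in\W^+$ has entries $\tau_r(u)=\sum_{k\ge r}|u_k|$, $r\ge1$. It satisfies $\|\tau(u)\|_\infty=\nw u$ and $\|\tau(u)\|_1=\nw{u'}$. For $u,v\in\W^+$ we have
\begin{equation}\label{eq:entries}
(H(u)H(v))_{i,j}=\sum_{r\ge0}u_{i+r}v_{j+r},\qquad |(H(u)H(v))_{i,j}|\le\tau_i(u)\tau_j(v).
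\end{equation}
Hence these entries depend continuously on $u,v$, and tend to zero along each diagonal. Summing the moduli of the terms in the first formula gives
\begin{equation}\label{eq:gamma}
\nf{H(u)H(v)}\le\gamma(u,v):=\sum_{r\ge1}\tau_r(u)\tau_r(v)=\sum_{j,k\ge1}\min(j,k)|u_j||v_k|,
\end{equation}
with equality if $u$ and $v$ have non-negative coefficients.

Let $Z=T(z)$ be the shift matrix. Then $ZH(u)=H(u)Z^T$, and
\begin{equation}\label{eq:shift}
T(a)=\sum_{k\ge0}a_kZ^k+\sum_{k\ge1}a_{-k}(Z^T)^k .
\end{equation}

\begin{definition}\label{def:J}
Fix $1\le p\le\infty$. A Banach space $\J$ of semi-infinite matrices is a \emph{correction space on $\ell^p$} if the finitely supported matrices form a dense subspace of $\J$ and, for all $E,F\in\J$,
\begin{itemize}
\item[(i)] $\|E\|_p\le\nj E\le\nf E$, where the last term may be infinite;
\item[(ii)] $EF\in\J$ and $\nj{EF}\le\nj E\nj F$;
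\item[(iii)] $ZE$, $Z^TE$, $EZ$, $EZ^T$ belong to $\J$ and have norm at most $\nj E$.
\end{itemize}
\end{definition}

The space $\F$ is a correction space for every $p$. Other examples are the trace class, for $p=2$, and the closure $\mathcal K_p$ of the finitely supported matrices in the norm $\|\cdot\|_p$.

Every correction space contains $\F$. Its elements are compact on $\ell^p$, and their entries tend to zero along each diagonal. Moreover, \eqref{eq:shift} gives
\begin{equation}\label{eq:module}
\nj{T(a)E}\le\nw a\nj E,\qquad \nj{ET(a)}\le\nw a\nj E .
\end{equation}

\section{Algebras of quasi-Toeplitz matrices}\label{sec:alg}
Throughout this section $\J$ is a fixed correction space on $\ell^p$.

\begin{definition}
We denote by $\QTJ$ the space of matrices $A=T(a)+E_a$ with $a\in\W$ and $E_a\in\J$, normed by $\nw a+\nj{E_a}$. An \emph{algebra in $\QTJ$} is a linear subspace closed under matrix multiplication. It is \emph{maximal} if no algebra in $\QTJ$ contains it properly. For $u,v\in\W^+$ we set
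\[
\beta(u,v)=\nj{H(u)H(v)},
\]
with $\beta(u,v)=\infty$ if $H(u)H(v)\notin\J$.
\end{definition}

The decomposition of $A$ is unique, since $a_k$ is the limit of its entries along the $k$th diagonal. For $\J=\F$ we obtain the space $\QT$. From \eqref{eq:gamma} we get
\begin{equation}\label{eq:poly}
\beta(u,z^k)\le k\nw u,\qquad\beta(z^k,u)\le k\nw u\qquad(k\ge1).
\end{equation}

We start from the product formula of \cite{bmm}, read as a criterion.

\begin{lemma}\label{lem:product}
Let $A=T(a)+E_a$ and $B=T(b)+E_b$ be in $\QTJ$. Then $AB\in\QTJ$ if and only if $\beta(a^-,b^+)<\infty$. In this case $AB=T(ab)+E$ with
\[
\nj E\le\beta(a^-,b^+)+\nw a\nj{E_b}+\nj{E_a}\nw b+\nj{E_a}\nj{E_b}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:TT}, the matrix $E=AB-T(ab)$ equals
\[
-H(a^-)H(b^+)+T(a)E_b+E_aT(b)+E_aE_b .
\]
The last three terms are in $\J$, and all four tend to zero along each diagonal. Thus $ab$ is the only possible symbol of $AB$, and $AB\in\QTJ$ exactly when the first term is in $\J$. The bound follows from \eqref{eq:module}.
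\end{proof}

This criterion concerns one product only. To obtain an algebra we must show that it passes to the symbols of products. The reason is that a Toeplitz factor placed between two Hankel matrices can be moved outside, one triangular part on each side.

\begin{lemma}\label{lem:middle}
If $u,v\in\W^+$, $\beta(u,v)<\infty$ and $c\in\W$, then $H(u)T(c)H(v)\in\J$ and
\[
\nj{H(u)T(c)H(v)}\le\nw c\,\beta(u,v).
\]
\end{lemma}
\begin{proof}
Set $K=H(u)H(v)$. Since $Z^kH(v)=H(v)(Z^T)^k$ and $H(u)(Z^T)^k=Z^kH(u)$, equation \eqref{eq:shift} yields
\[
H(u)T(c)H(v)=\sum_{k\ge0}c_kK(Z^T)^k+\sum_{k\ge1}c_{-k}Z^kK .
\]
By Definition \ref{def:J}(iii), both series converge absolutely in $\J$ and the bound holds.
\end{proof}

\begin{lemma}\label{lem:leibniz}
Let $a,b\in\W$ and $u,v\in\W^+$. Each of the inequalities
\begin{align}
\beta(u,(ab)^+)&\le\beta(u,a^+)\nw b+\nw a\,\beta(u,b^+),\label{eq:L+}\\
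\beta((ab)^-,v)&\le\beta(a^-,v)\nw b+\nw a\,\beta(b^-,v)\label{eq:L-}
\end{align}
holds whenever the values of $\beta$ on its right-hand side are finite.
\end{lemma}
\begin{proof}
Apply \eqref{eq:HH} to $a,b$ and to $\wt a,\wt b$. This gives
\begin{align*}
H(u)H((ab)^+)&=H(u)H(a^+)T(b)+H(u)T(\wt a)H(b^+),\\
H((ab)^-)H(v)&=H(a^-)T(\wt b)H(v)+T(a)H(b^-)H(v).
\end{align*}
In each line, one term is bounded by \eqref{eq:module} and the other by Lemma \ref{lem:middle}.
\end{proof}

\begin{definition}
For $U,V\subset\W^+$ let
\begin{align*}
U^\perp&=\{v\in\W^+:\ \beta(u,v)<\infty\text{ for all }u\in U\},\\
{}^\perp V&=\{u\in\W^+:\ \beta(u,v)<\infty\text{ for all }v\in V\}.
\end{align*}
We call $(U,V)$ a \emph{dual pair} if $V=U^\perp$ and $U={}^\perp V$. In this case we define
\[
\M(U,V)=\{T(a)+E\in\QTJ:\ a^-\in U,\ a^+\in V\}.
\]
\end{definition}

Every set $U_0\subset\W^+$ produces a dual pair, namely $V=U_0^\perp$ and $U={}^\perp V$. Indeed, $U\supset U_0$ gives $U^\perp\subset V$, and the opposite inclusion holds by the definition of $U$. Both members of a dual pair are linear spaces, and by \eqref{eq:poly} they contain the polynomials in $\W^+$.

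We can now characterize the algebras in $\QTJ$.

\begin{theorem}\label{thm:main}
Let $\J$ be a correction space.
\begin{itemize}
\item[\rm(i)] For every dual pair, $\M(U,V)$ is an algebra containing $\J$ and the banded Toeplitz matrices. If $B\in\QTJ$ satisfies $AB,BA\in\QTJ$ for all $A\in\M(U,V)$, then $B\in\M(U,V)$.
\item[\rm(ii)] A set $\mathcal S\subset\QTJ$ is contained in an algebra in $\QTJ$ if and only if $AB\in\QTJ$ for all $A,B\in\mathcal S$, the case $A=B$ included. It is then contained in some $\M(U,V)$.
\item[\rm(iii)] The map $(U,V)\mapsto\M(U,V)$ is a bijection from the dual pairs onto the maximal algebras in $\QTJ$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The set $\M(U,V)$ is a linear space containing $\J$ and the banded Toeplitz matrices. Let $A,B\in\M(U,V)$ have symbols $a,b$. Since $a^-\in U$ and $b^+\in V$, Lemma \ref{lem:product} shows that $AB\in\QTJ$, with symbol $ab$. By \eqref{eq:L+} we have $(ab)^+\in U^\perp=V$, and by \eqref{eq:L-} we have $(ab)^-\in{}^\perp V=U$. Hence $AB\in\M(U,V)$.

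Now let $B$, with symbol $b$, be as in the second assertion. For $u\in U$ and $v\in V$, the matrices $T(\wt u)$ and $T(v)$ lie in $\M(U,V)$. Applying Lemma \ref{lem:product} to $T(\wt u)B$ and $BT(v)$ gives $\beta(u,b^+)<\infty$ and $\beta(b^-,v)<\infty$. Thus $b^+\in V$ and $b^-\in U$.

(ii) Necessity is clear. For sufficiency, let $U_0$ consist of the series $a^-$, where $a$ ranges over the symbols of the matrices in $\mathcal S$. Set $V=U_0^\perp$ and $U={}^\perp V$. By Lemma \ref{lem:product}, each of these symbols satisfies $a^+\in V$. Since also $a^-\in U_0\subset U$, we get $\mathcal S\subset\M(U,V)$.

(iii) Each $\M(U,V)$ is maximal by (i), and each maximal algebra equals some $\M(U,V)$ by (ii). The pair is recovered from the algebra by collecting the series $a^-$ and $a^+$ of its symbols.
\end{proof}

\begin{remark}
If $\J=\mathcal K_p$, truncating $u$ and $v$ shows that $\beta(u,v)\le\nw u\nw v$. The only dual pair is then $(\W^+,\W^+)$, and $\QTJ$ itself is an algebra. For $p=2$ and $p=\infty$ this is the known closure under multiplication of the class of \cite{toolbox} and of the class $\QT^d_\infty$ of \cite{restarts}.
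\end{remark}

Next we turn to norms. Seminorms on $\W$ are allowed to take the value $\infty$.

\begin{lemma}\label{lem:norm}
Let $\nu$ be a seminorm on $\W$ such that $\mathcal A=\{a:\nu(a)<\infty\}$ is complete in the norm $\nw a+\nu(a)$. Assume that, for $a,b\in\mathcal A$,
\begin{equation}\label{eq:nu}
\nu(ab)\le\nu(a)\nw b+\nw a\,\nu(b),\qquad\beta(a^-,b^+)\le\nu(a)\nu(b).
\end{equation}
Then the matrices $A=T(a)+E_a$ with $a\in\mathcal A$ and $E_a\in\J$ form a Banach algebra with the norm $\|A\|=\nw a+\nu(a)+\nj{E_a}$, and $\|AB\|\le\|A\|\,\|B\|$.
\end{lemma}
\begin{proof}
This space is isometric to $\mathcal A\oplus\J$, so it is complete. Lemma \ref{lem:product} and \eqref{eq:nu} show that it is closed under multiplication and that
\begin{align*}
\|AB\|\le{}&(\nw a+\nu(a))(\nw b+\nu(b))\\
&+\nw a\nj{E_b}+\nj{E_a}\nw b+\nj{E_a}\nj{E_b}\le\|A\|\,\|B\|.\qedhere
\end{align*}
\end{proof}

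Given a nonempty bounded set $\U\subset\W^+$, define on $\W^+$
\[
\mu_+(v)=\max\Big\{\nw v,\ \sup_{u\in\U}\beta(u,v)\Big\},\qquad
\mu_-(u)=\sup_{\mu_+(v)\le1}\beta(u,v).
\]
Let $\M_\U$ be the set of matrices in $\QTJ$ for which
\[
\|T(a)+E\|_\U:=\nw a+\mu_-(a^-)+\mu_+(a^+)+\nj E
\]
is finite.

\begin{theorem}\label{thm:banach}
For every nonempty bounded $\U\subset\W^+$, the set $\M_\U$ is a maximal algebra in $\QTJ$. It is a Banach algebra, and $\|AB\|_\U\le\|A\|_\U\|B\|_\U$.

Conversely, let $\mathcal X$ be a Banach space continuously embedded in $\QTJ$, such that $AB\in\QTJ$ for all $A,B\in\mathcal X$. Then $\mathcal X$ is continuously embedded in some $\M_\U$.
\end{theorem}
\begin{proof}
Let $U=\{u:\mu_-(u)<\infty\}$ and $V=\{v:\mu_+(v)<\infty\}$, with norms $\nw u+\mu_-(u)$ and $\mu_+(v)$. By construction, $\mu_-\le1$ on $\U$, and
\begin{equation}\label{eq:pairing}
\beta(u,v)\le\mu_-(u)\mu_+(v)\qquad(u\in U,\ v\in V).
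\end{equation}

A Cauchy sequence $v^{(n)}$ in $V$ has a limit $v$ in $\W^+$. The matrices $H(u)H(v^{(n)})$ form a Cauchy sequence in $\J$, uniformly for $u\in\U$, and by \eqref{eq:entries} their limit is $H(u)H(v)$. Hence $\mu_+(v-v^{(n)})\to0$, and $V$ is complete. The same argument, with the unit ball of $V$ in place of $\U$, shows that $U$ is complete.

Set $\nu(a)=\mu_-(a^-)+\mu_+(a^+)$. Since $j+k\ge1$ forces $j\ge1$ or $k\ge1$, we have
\[
\nw{(ab)^+}\le\nw{a^+}\nw b+\nw a\nw{b^+}.
\]
Combining this with the suprema of \eqref{eq:L+} and \eqref{eq:L-} gives the first inequality in \eqref{eq:nu}. The second follows from \eqref{eq:pairing}. Thus Lemma \ref{lem:norm} applies.

For maximality we show that $(U,V)$ is a dual pair. By \eqref{eq:pairing}, $V\subset U^\perp$ and $U\subset{}^\perp V$. If $u\in{}^\perp V$, the linear map $v\mapsto H(u)H(v)$ from $V$ to $\J$ has closed graph, by \eqref{eq:entries}. It is therefore bounded, which means that $u\in U$. Likewise, if $v\in U^\perp$, the map $u\mapsto H(u)H(v)$ is bounded on $U$. Since $\U$ is a bounded subset of $U$, we get $v\in V$.

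For the converse, consider the bilinear map $(A,B)\mapsto H(a^-)H(b^+)$, which sends $\mathcal X\times\mathcal X$ into $\J$ by Lemma \ref{lem:product}. It is separately continuous by the closed graph theorem. The uniform boundedness principle then gives a constant $C$ with $\beta(a^-,b^+)\le C\|A\|_{\mathcal X}\|B\|_{\mathcal X}$. The set $\U=\{a^-:\|A\|_{\mathcal X}\le1\}$ is bounded in $\W^+$, and for this choice
\[
\mu_-(a^-)\le\|A\|_{\mathcal X},\qquad\mu_+(a^+)\le\max\{\nw a,\,C\|A\|_{\mathcal X}\}.
\]
This proves the continuous embedding.
\end{proof}

In particular, a finite set satisfying the condition of Theorem \ref{thm:main}(ii) lies in some $\M_\U$: take its linear span as $\mathcal X$.

\subsection{Matrix inversion}
If $c\in\W$ and $\beta(u,c^+)<\infty$, induction on \eqref{eq:L+} gives
\begin{equation}\label{eq:powers}
\beta(u,(c^n)^+)\le n\nw c^{n-1}\beta(u,c^+)\qquad(n\ge1).
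\end{equation}
This yields a version of Wiener's theorem.

\begin{lemma}\label{lem:wiener}
Let $b\in\W$ have no zeros on $\mathbb T$, and let $u,v\in\W^+$. If $\beta(u,b^+)<\infty$, then $\beta(u,(1/b)^+)<\infty$. If $\beta(b^-,v)<\infty$, then $\beta((1/b)^-,v)<\infty$.
\end{lemma}
\begin{proof}
Since $1/b\in\W$, there is a Laurent polynomial $t$ such that $c=1-tb$ satisfies $\nw c<1$. By \eqref{eq:poly} and \eqref{eq:L+}, $\beta(u,c^+)$ is finite. By \eqref{eq:powers}, the series $\sum_{n\ge0}H(u)H((c^n)^+)$ converges absolutely in $\J$. Its sum is $H(u)H(d^+)$, where $d=1/(1-c)$. As $1/b=td$, another application of \eqref{eq:L+} proves the first claim. The second follows in the same way from \eqref{eq:L-}.
\end{proof}

\begin{theorem}\label{thm:inverse}
Let $\M$ be a maximal algebra in $\QTJ$. If $A\in\M$ is invertible on $\ell^p$, then $A^{-1}\in\M$.
\end{theorem}
\begin{proof}
Write $A=T(a)+E_a$. Since $E_a$ is compact, $T(a)$ is Fredholm, so $a$ has no zeros on $\mathbb T$. Theorem \ref{thm:main}(iii) and Lemma \ref{lem:wiener} give $B=T(1/a)\in\M$. Hence $AB=I+K$ and $BA=I+K'$ with $K,K'\in\J$.

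Split $K=K_0+K_1$ and $K'=K_0'+K_1'$, where $K_0,K_0'$ are finitely supported and $\nj{K_1},\nj{K_1'}<1$. The Neumann series shows that $S=(I+K_1)^{-1}$ and $S'=(I+K_1')^{-1}$ belong to $I+\J\subset\M$. From $ABS=I+K_0S$ and $S'BA=I+S'K_0'$ we obtain
\[
A^{-1}=BS-A^{-1}K_0S,\qquad A^{-1}=S'B-S'K_0'A^{-1}.
\]
Substituting the second equation into the right-hand side of the first gives
\[
A^{-1}=BS-S'BK_0S+S'(K_0'A^{-1}K_0)S .
\]
The matrix $K_0'A^{-1}K_0$ is finitely supported, so all three terms are in $\M$.
\end{proof}

\subsection{Matrix functions}
By Theorem \ref{thm:inverse}, the spectrum of $A$ in a Banach algebra $\M_\U$ equals its spectrum $\sigma(A)$ on $\ell^p$. If $f$ is holomorphic near $\sigma(A)$, the Cauchy integral defining $f(A)$ therefore converges in $\M_\U$. Since $\|\cdot\|_p\le\|\cdot\|_\U$, we conclude that
\begin{equation}\label{eq:calculus}
A\in\M_\U\quad\Longrightarrow\quad f(A)\in\M_\U .
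\end{equation}

\begin{theorem}\label{thm:functions}
For $A=T(a)+E_a\in\QTJ$ the following are equivalent:
\begin{itemize}
\item[\rm(i)] $A^2\in\QTJ$, that is, $H(a^-)H(a^+)\in\J$;
\item[\rm(ii)] $f(A)\in\QTJ$ for every $f$ holomorphic near $\sigma(A)$;
\item[\rm(iii)] $(\lambda I-A)^{-1}\in\QTJ$ for some $\lambda\notin\sigma(A)$;
\item[\rm(iv)] $e^{tA}\in\QTJ$ for every $t>0$.
\end{itemize}
\end{theorem}
\begin{proof}
If (i) holds, then $A$ lies in some $\M_\U$, and \eqref{eq:calculus} gives (ii). Clearly (ii) implies (iii) and (iv).

Assume (iii), and let $b$ be the symbol of $B=(\lambda I-A)^{-1}$. Lemma \ref{lem:product}, applied to $(\lambda I-A)B=I$, gives $(\lambda-a)b=1$ and $\beta(a^-,b^+)<\infty$. Since $(1/b)^+=-a^+$, Lemma \ref{lem:wiener} yields (i).

Assume (iv), and choose $t>0$ with $t\|A\|_p<\log2$. Both $B=e^{tA}$ and $B^2=e^{2tA}$ are in $\QTJ$, so $B$ lies in some $\M_\U$. As $\|B-I\|_p<1$, \eqref{eq:calculus} applies to the principal logarithm and gives $tA=\log B\in\M_\U$. This implies (i).
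\end{proof}

There is also a quantitative form. Let $f(x)=\sum_{n\ge0}f_nx^n$ have radius of convergence greater than $\nw a$, and set $\widehat f(x)=\sum_{n\ge0}|f_n|x^n$. If $\beta(a^-,a^+)<\infty$, then
\begin{equation}\label{eq:fbound}
\nj{f(T(a))-T(f(a))}\le\tfrac12\,\beta(a^-,a^+)\,\widehat f''(\nw a).
\end{equation}
To see this, we use the recurrence of \cite{bm-exp} for $E_n=T(a)^n-T(a^n)$, namely
\[
E_1=0,\qquad E_{n+1}=T(a)E_n-H(a^-)H((a^n)^+),
\]
which follows from \eqref{eq:TT}. By \eqref{eq:module}, \eqref{eq:powers} and induction, $\nj{E_n}\le\binom n2\nw a^{n-2}\beta(a^-,a^+)$ for $n\ge2$. Summing with weights $|f_n|$ gives \eqref{eq:fbound}. For $\J=\F$, this replaces the factor $\nw{a'}^2$ in \cite[Theorem 3.2]{bmm-fun} by $\beta(a^-,a^+)$. No smaller factor independent of $f$ is possible, because equality holds for $f(x)=x^2$.

\section{Explicit algebras with summable corrections}\label{sec:explicit}
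From now on $\J=\F$, so the results of Section \ref{sec:alg} hold for every $p$. Transposition shows that $\beta$ is symmetric, whence ${}^\perp V=V^\perp$.

The inequality $\beta\le\gamma$ in \eqref{eq:gamma} ignores cancellation. The next lemma shows that it can be reversed, up to a constant, after replacing one of the two series with a series having no larger tails.

\begin{lemma}\label{lem:lacunary}
For all $u,v\in\W^+$ there is $w\in\W^+$ such that $\tau_r(w)\le\tau_r(u)$ for every $r$, and $\beta(w,v)\ge\frac14\gamma(u,v)$. The value $\gamma(u,v)=\infty$ is allowed.
\end{lemma}
\begin{proof}
For $n\ge0$ let $m_n=\sum_{2^n\le j<2^{n+1}}|u_j|$. Given signs $\epsilon=(\epsilon_n)_{n\ge0}$, set
\[
w_\epsilon(z)=\sum_{n\ge0}\epsilon_nm_nz^{2^n}.
\]
Then $\tau_r(w_\epsilon)=\sum_{2^n\ge r}m_n\le\tau_r(u)$.

Partition $\Z^+$ into the sets $I_n=\{i:2^{n-1}<i\le2^n\}$, $n\ge0$, of cardinality $d_n=\lceil2^{n-1}\rceil$. By \eqref{eq:entries}, the rows of $H(w_\epsilon)H(v)$ with index in $I_n$ form the matrix
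\[
R_n(\epsilon)=\sum_{h\ge n}\epsilon_hm_hY_{n,h},\qquad Y_{n,h}=(v_{2^h-i+j})_{i\in I_n,\ j\ge1}.
\]
Since $\nf{Y_{n,h}}\le d_n\nw v$ and $\sum_hm_h<\infty$, the function $\nf{R_n(\epsilon)}$ is continuous on the compact product space of sign sequences. Moreover $\nf{Y_{n,n}}=\phi(d_n)$, where $\phi(k)=\sum_{r=1}^k\tau_r(v)$.

Consider the closed conditions
\begin{equation}\label{eq:signs}
\nf{R_n(\epsilon)}\ge m_n\phi(d_n),\qquad n\ge0 .
\end{equation}
The $n$th condition involves only the signs $\epsilon_h$ with $h\ge n$. Whatever the signs with $h>n$ are, it can be met by a choice of $\epsilon_n$, because $\max(\|Y+X\|,\|Y-X\|)\ge\|X\|$ in any normed space. Thus the conditions with $n\le N$ can be met together, by fixing the signs with index greater than $N$ and then choosing $\epsilon_N,\dots,\epsilon_0$ in this order. By compactness, some $\epsilon$ satisfies all of \eqref{eq:signs}.

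Since $\tau(v)$ is non-increasing, $\phi(j)\le\phi(4d_n)\le4\phi(d_n)$ for $j<2^{n+1}$. Therefore
\[
\beta(w_\epsilon,v)\ge\sum_{n\ge0}m_n\phi(d_n)\ge\frac14\sum_{j\ge1}|u_j|\phi(j)=\frac14\gamma(u,v).\qedhere
\]
\end{proof}

For $U\subset\W^+$, let $U^\times$ be the set of $v\in\W^+$ such that $\gamma(u,v)<\infty$ for all $u\in U$. We say that $U$ is \emph{tail-closed} if it contains every $w\in\W^+$ for which $\tau(w)\le\tau(u)$ entrywise for some $u\in U$. By \eqref{eq:gamma} and Lemma \ref{lem:lacunary},
\begin{equation}\label{eq:kothe}
U^\perp=U^\times\qquad\text{if $U$ is tail-closed.}
\end{equation}

\subsection{A family of maximal Banach algebras}
Let $1\le s\le\infty$ and $1/s+1/s'=1$. Denote by $\M_s$ the set of matrices in $\QT$ for which
\[
\|T(a)+E\|_{\M_s}:=\nw a+\|\tau(a^-)\|_s+\|\tau(a^+)\|_{s'}+\nf E
\]
is finite. Thus $\M_2$ is defined by \eqref{eq:M2}, while $\M_1$ requires only $\sum_{k\ge1}k|a_{-k}|<\infty$.

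\begin{theorem}\label{thm:Ms}
Let $1\le s\le\infty$.
\begin{itemize}
\item[\rm(i)] $\M_s$ is a Banach algebra and $\|AB\|_{\M_s}\le\|A\|_{\M_s}\|B\|_{\M_s}$. Moreover $\|A\|_{\M_s}\le\|A\|_{\CQT}$ for $A\in\CQT$. The matrices with banded Toeplitz part and finitely supported correction are dense in $\M_s$.
\item[\rm(ii)] $\M_s$ is a maximal algebra in $\QT$.
\item[\rm(iii)] $\CQT=\M_1\cap\M_\infty$ is the intersection of all the maximal algebras in $\QT$, and it is properly contained in each of them.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\xi$ be a non-negative non-increasing sequence. Put $\phi(k)=\xi_1+\dots+\xi_k$ for $k\ge1$, and $\phi(k)=0$ for $k\le0$. Then $\phi(j+k)\le\phi(j)+\phi(k)$ for all integers $j,k$. Consequently the seminorm
\[
a\mapsto\sum_{r\ge1}\xi_r\tau_r(a^+)=\sum_{k\in\Z}\phi(k)|a_k|
\]
satisfies the first inequality in \eqref{eq:nu}. It is also lower semicontinuous on $\W$. Since $\tau(a^+)$ is non-increasing, $\|\tau(a^+)\|_{s'}$ is the supremum of these seminorms over $\|\xi\|_s\le1$, so it has the same two properties. Applying this argument to $\wt a$, with $s$ and $s'$ exchanged, we find that
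\[
\nu(a)=\|\tau(a^-)\|_s+\|\tau(a^+)\|_{s'}
\]
has them as well.

If $a^{(n)}$ is a Cauchy sequence for $\nw\cdot+\nu$, with limit $a$ in $\W$, then $\nu(a-a^{(n)})\le\liminf_m\nu(a^{(m)}-a^{(n)})$, which tends to zero. This proves completeness. The second inequality in \eqref{eq:nu} follows from \eqref{eq:gamma} and H\"older's inequality. Hence Lemma \ref{lem:norm} applies.

The comparison of norms follows from $\nu(a)\le\|\tau(a^-)\|_1+\|\tau(a^+)\|_1=\nw{a'}$. For density, delete the first $n$ coefficients of $u\in\W^+$. The remaining series has tails $\min(\tau_r(u),\tau_{n+1}(u))$. As $n\to\infty$ these tend to zero uniformly in $r$, and also in $\ell^q$ if $\tau(u)\in\ell^q$ with $q<\infty$, by dominated convergence.

(ii) The sets $X_q=\{u\in\W^+:\tau(u)\in\ell^q\}$ are tail-closed. By \eqref{eq:kothe} and Theorem \ref{thm:main}, it suffices to prove that $X_s^\times=X_{s'}$ for every $s$. H\"older's inequality gives $X_{s'}\subset X_s^\times$. This settles the case $s=1$, because $X_\infty=\W^+$.

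Let $s>1$ and $v\in\W^+\setminus X_{s'}$. Set
\[
t_r=\tau_r(v),\qquad S_r=\sum_{k=1}^rt_k^{s'},\qquad\xi_r=t_r^{s'-1}/S_r .
\]
The sequence $\xi$ decreases to zero, so $\xi=\tau(u)$ for the series with coefficients $u_k=\xi_k-\xi_{k+1}$. Since $S_r\to\infty$, the Abel--Dini theorem says that $\sum_rt_r^{s'}/S_r^q$ diverges for $q=1$ and converges for $q>1$. The first fact gives $\gamma(u,v)=\infty$. For $s<\infty$, the second gives $\sum_r\xi_r^s=\sum_rt_r^{s'}/S_r^s<\infty$, so $u\in X_s$. For $s=\infty$ this membership is automatic. Hence $v\notin X_s^\times$.

(iii) Since $\gamma(u,v)\le\nw{u'}\nw v$, both members of any dual pair contain $X_1$. So every maximal algebra contains $\CQT$. The equality $\M_1\cap\M_\infty=\CQT$ is immediate from the definitions, and with (ii) it identifies the intersection. Finally, $\CQT$ is not maximal, because $T(\sum_{k\ge1}k^{-2}z^k)\in\M_1\setminus\CQT$.
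\end{proof}

By the density statement, the finite representation on which the arithmetic of \cite{bmm} rests is available in every $\M_s$, with an arbitrarily small error in the algebra norm. Note also that, by Theorem \ref{thm:banach} and maximality, each $\M_s$ coincides with some $\M_\U$.

\subsection{Solid algebras}
An algebra in $\QT$ is \emph{solid} if, whenever it contains a matrix with symbol $a$, it contains every $T(b)$ such that $|b_k|\le|a_k|$ for all $k$. Algebras defined by decay conditions on the coefficients, such as $\CQT$ and $\M_s$, are solid. In this class the duality can be expressed through tails alone.

\begin{theorem}\label{thm:solid}
The maximal algebras in $\QT$ which are solid are exactly the algebras $\M(U,V)$ with $V=U^\times$ and $U=V^\times$. Every solid algebra in $\QT$ is contained in one of them. Every solid algebra in $\QT$ that is closed under transposition, or under conjugate transposition, is contained in $\M_2$.
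\end{theorem}
\begin{proof}
If $V=U^\times$ and $U=V^\times$, then $U$ and $V$ are tail-closed. By \eqref{eq:kothe} they form a dual pair, and $\M(U,V)$ is maximal and solid.

Let $a,b$ be symbols of matrices in a solid algebra $\mathcal S$. Replacing their coefficients by their moduli gives two Toeplitz matrices in $\mathcal S$. Lemma \ref{lem:product} and the equality case of \eqref{eq:gamma} then show that
\begin{equation}\label{eq:solid}
\gamma(a^-,b^+)<\infty .
\end{equation}
Let $U_0$ be the set of all these series $a^-$, and put $V=U_0^\times$ and $U=V^\times$. Then $U\supset U_0$ and $U^\times=V$. By \eqref{eq:solid}, $\mathcal S\subset\M(U,V)$, with equality if $\mathcal S$ is maximal.

For the last claim, apply \eqref{eq:solid} to a matrix and its transpose, or conjugate transpose, in both orders. This gives $\|\tau(a^\pm)\|_2^2=\gamma(a^\pm,a^\pm)<\infty$.
\end{proof}

\subsection{Examples}
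Since $\|\tau(z^k)\|_2=\sqrt k$, the algebra $\M_2$ contains every matrix of $\QT$ with $\sum_k|k|^{1/2}|a_k|<\infty$. For an asymmetric example, let $a_{-k}=k^{-\alpha}$ and $a_k=k^{-\delta}$ for $k\ge1$, with $\alpha,\delta>1$. The two tail sequences have order $r^{1-\alpha}$ and $r^{1-\delta}$. Hence $T(a)$ belongs to an algebra in $\QT$ if and only if $\alpha+\delta>3$. It belongs to $\CQT$ only if both exponents exceed $2$.

Without positivity, Theorem \ref{thm:main} covers much slower decay. Let $\alpha>1$, let $\mathbf i$ be the imaginary unit, and define a Hermitian matrix $T(a)$ by
\[
a_0=0,\qquad a_k=\overline{a_{-k}}=k^{-\alpha}\exp(\mathbf i\pi\sqrt2\,k^2)\quad(k\ge1).
\]
We claim that the Hermitian matrix $K=H(a^-)H(a^+)$ is in $\F$. Its diagonal is non-negative, with sum $\sum_kk^{1-2\alpha}<\infty$. Write $\langle x\rangle$ for the distance from $x$ to $\Z$. For $d\ge1$, summation by parts gives
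\[
|K_{i,i+d}|=\Big|\sum_{r\ge0}\frac{\exp(2\pi\mathbf i\sqrt2\,dr)}{(i+r)^\alpha(i+d+r)^\alpha}\Big|
\le\frac{i^{-\alpha}(i+d)^{-\alpha}}{|\sin(\pi\sqrt2\,d)|}\le\frac{i^{-\alpha}d^{-\alpha}}{2\langle d\sqrt2\rangle}.
\]
Since $|2d^2-m^2|\ge1$ for every integer $m$, we have $\langle d\sqrt2\rangle\ge1/(4d)$. Thus the points $0,\sqrt2,\dots,N\sqrt2$ are $1/(4N)$-separated modulo $1$, and
\[
\sum_{d=1}^N\langle d\sqrt2\rangle^{-1}\le8N(1+\log N).
\]
Summing over dyadic ranges of $d$ gives $\sum_dd^{-\alpha}\langle d\sqrt2\rangle^{-1}<\infty$, which proves the claim.

It follows that all the holomorphic functions of $T(a)$ have summable corrections, for every $\alpha>1$. For $\alpha\le3/2$, the polynomials in $T(a)$ form an algebra in $\QT$ which is closed under conjugate transposition but is not contained in $\M_2$. So solidity cannot be omitted from Theorem \ref{thm:solid}. Comparison with the previous example also shows that no condition on the moduli $|a_k|$ alone characterizes the property $T(a)^2\in\QT$.

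\section{Semi-infinite quadratic matrix equations}\label{sec:qbd}
We return to equation \eqref{eq:qbd}, with non-negative coefficients $A_{-1},A_0,A_1\in\QT$. Denote their symbols by $a,b,c$, respectively, and put $w=a+b+c$. These symbols have non-negative coefficients, because their coefficients are limits of matrix entries. In a QBD process, $w_k$ is the probability that the phase changes by $k$, far from the boundary.

Whether the minimal non-negative solution $G$ has a summable correction was left open in \cite{bmm}. The quasi-Toeplitz structure of $G$ was later studied in \cite{bmmr,restarts,bmmeng}, with emphasis on nearest-neighbor random walks in the quarter plane. Here the phase may have unbounded jumps, and we obtain the exact condition on their distribution under a contraction hypothesis. The path decompositions used in the proof are classical, see \cite{blm,lr}.

\begin{theorem}\label{thm:G}
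Let $A_{-1},A_0,A_1\in\QT$ be non-negative, and assume that
\begin{equation}\label{eq:contraction}
\|\rho^{-1}A_{-1}+A_0+\rho A_1\|_\infty<1\qquad\text{for some }\rho>0 .
\end{equation}
Then \eqref{eq:qbd} has a minimal non-negative solution $G$, which belongs to every algebra $\M_\U$ containing the three coefficients. If
\begin{equation}\label{eq:moment}
\sum_{j,k\ge1}\min(j,k)\,w_{-j}w_k<\infty,
\end{equation}
then $G\in\QT$. Conversely, if $G\in\QT$ and the symbols of $A_{-1}$ and $A_1$ are not identically zero, then \eqref{eq:moment} holds.
\end{theorem}
\begin{proof}
Replacing $A_{\pm1}$ by $\rho^{\pm1}A_{\pm1}$ and $X$ by $X/\rho$ does not affect the assertions, so we may take $\rho=1$. Let $\theta=\|A_{-1}+A_0+A_1\|_\infty<1$. For a word $\omega=(\omega_1,\dots,\omega_n)$ with letters in $\{-1,0,1\}$, put $A_\omega=A_{\omega_1}\cdots A_{\omega_n}$, the empty word giving $I$. By non-negativity, the sum of $A_\omega$ over any set of words of length $n$ has infinity norm at most $\theta^n$. All the sums below therefore converge when grouped by length.

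Let $\Omega$ be the set of words whose partial sums first reach $-1$ at the last letter, and let $G=\sum_{\omega\in\Omega}A_\omega$. A word in $\Omega$ is uniquely of one of the forms $(-1)$, $(0,\omega')$, $(1,\omega',\omega'')$ with $\omega',\omega''\in\Omega$. Hence $G$ solves \eqref{eq:qbd}. The sums $G_n$ over the words in $\Omega$ of length at most $n$ satisfy $G_0=0$ and $G_{n+1}\le A_{-1}+A_0G_n+A_1G_n^2$. By induction they are bounded by any non-negative solution, so $G$ is minimal.

Let $\Psi_k$ be the sum of $A_\omega$ over the words whose letters add up to $k$. Let $N$ be the sum over the nonempty words whose nonempty partial sums first equal $0$ at the last letter. Splitting a word at its first visit to $-1$, or into its excursions from $0$, gives
\[
\Psi_{-1}=G\Psi_0,\qquad\Psi_0=I+N\Psi_0=I+\Psi_0N .
\]
Thus $\Psi_0$ is invertible on $\ell^\infty$, and $G=\Psi_{-1}\Psi_0^{-1}$.

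The matrix $\varphi(z)=I-z^{-1}A_{-1}-A_0-zA_1$ is invertible on $\ell^\infty$ for $z\in\mathbb T$, and the Neumann series shows that $\Psi_k$ is the $k$th Fourier coefficient of $\varphi(z)^{-1}$. Suppose that $\M_\U$ contains $A_{-1},A_0,A_1$. By Theorem \ref{thm:inverse} with $p=\infty$, the function $\varphi(z)^{-1}$ takes values in $\M_\U$. It is continuous in that norm, since inversion is continuous in a Banach algebra. Hence $\Psi_k\in\M_\U$, and a second application of Theorem \ref{thm:inverse} gives $G\in\M_\U$.

Condition \eqref{eq:moment} says that $\gamma(w^-,w^+)<\infty$. Since $w$ dominates $a,b,c$ coefficientwise, it implies that all the products $A_iA_j$ are in $\QT$. The three coefficients then lie in some $\M_\U$, and so does $G$.

Conversely, suppose that $G\in\QT$ and $a,c\not\equiv0$. The symbol $g$ of $G$ has non-negative coefficients. Put $K=H(g^-)H(g^+)$ and
\[
M=H(b^-)H(g^+)+H(c^-)H((g^2)^+)+T(c)K .
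\]
By \eqref{eq:module}, the matrices $A_0G$ and $A_1G^2$ differ from $T(b)T(g)$ and $T(c)T(g)^2$ by elements of $\F$. Using \eqref{eq:TT} in equation \eqref{eq:qbd}, we find that
\[
T(a+bg+cg^2-g)-M\in\F .
\]
By \eqref{eq:entries}, the entries of $M$ tend to zero along each diagonal. It follows that $g=a+bg+cg^2$ and $M\in\F$. The three terms of $M$ are non-negative, so $T(z^k)K\in\F$ for any $k$ with $c_k>0$. This matrix contains all but finitely many rows of $K$, and each row of $K$ is summable. Therefore $K\in\F$.

Choose $m$ with $a_m>0$. Coefficientwise we have $g\ge a$, $g\ge bg\ge a_mz^mb$ and $g\ge cg^2\ge a_m^2z^{2m}c$. Hence $w\le tg$, where
\[
t(z)=1+a_m^{-1}z^{-m}+a_m^{-2}z^{-2m}.
\]
Since $K\in\F$, the matrix $T(g)$ lies in a maximal algebra, which also contains $T(t)$ and $T(tg)$. By non-negativity,
\[
\gamma(w^-,w^+)\le\gamma((tg)^-,(tg)^+)=\beta((tg)^-,(tg)^+)<\infty .\qedhere
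\]
\end{proof}

When no probability is lost at the boundary, condition \eqref{eq:moment} holds automatically. We write $\mathbf 1$ for the vector of all ones.

\begin{corollary}
Every row-stochastic matrix in $\QT$ belongs to $\M_1$. Let $A_{-1},A_0,A_1\in\QT$ be non-negative with row-stochastic sum, and suppose that, for some $\delta>0$,
\[
(A_{-1}-A_1)\mathbf 1\ge\delta\mathbf 1\qquad\text{or}\qquad(A_1-A_{-1})\mathbf 1\ge\delta\mathbf 1 .
\]
Then $G\in\M_1$. In particular, its correction is summable.
\end{corollary}
\begin{proof}
If $T(w)+E\in\QT$ is row-stochastic, its $i$th row gives
\[
w(1)-\tau_i(w^-)+\sum_je_{i,j}=1 .
\]
Letting $i\to\infty$ yields $w(1)=1$. Summing over $i$ then gives $\|\tau(w^-)\|_1\le\nf E$, which proves the first claim. By coefficientwise domination, the three matrices $A_i$ belong to $\M_1$.

Under the first drift condition take $\rho=1+\delta/2$. If $x$ and $y$ are the $i$th entries of $A_{-1}\mathbf 1$ and $A_1\mathbf 1$, the $i$th row sum of the matrix in \eqref{eq:contraction} is
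\[
1-(1-\rho^{-1})(x-\rho y)\le1-(1-\rho^{-1})\delta/2<1 .
\]
Under the second condition take $\rho^{-1}=1+\delta/2$ and exchange the roles of $x$ and $y$. In both cases Theorem \ref{thm:G} applies, and $\M_1$ is one of the algebras $\M_\U$.
\end{proof}

\section{Conclusion}\label{sec:conc}
For scalar symbols in the Wiener class, products of two factors decide whether a family of quasi-Toeplitz matrices generates an algebra with summable corrections. When they have summable corrections, so do all the matrices obtained from the family by finitely many sums, products and inversions on $\ell^p$. The algebra $\CQT$ is the common part of all the maximal algebras, and $\M_2$ is its largest solid extension closed under transposition. The maximal algebras which are not solid are described here through dual pairs, and we have not given a coefficient criterion for them. Block symbols are not covered, because Lemma \ref{lem:middle} uses the commutativity of the coefficients.

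\end{document}
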